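\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ascr}{\mathcal A}
\newcommand{\Dscr}{\mathcal D}
\newcommand{\Escr}{\mathcal E}
\newcommand{\Fscr}{\mathcal F}
\newcommand{\Nscr}{\mathcal N}

\begin{document}
\title{\Large\bf A Short Regret Analysis for Bandits with Seasonal Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many applications of the multi-armed bandit, the mean rewards follow seasonal cycles of unknown length.
For $K$ arms with periods $T_1,\dots,T_K$ and horizon $T$, Chen, Wang and Wang give a two-stage policy with regret $O(\sqrt{Td\log^2(T)\log(T/d)})$, where $d=\sum_kT_k$.
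We give a short, self-contained proof for the same policy under the same assumptions, and improve the bound to $O(\sqrt{Td\log T})$.
In stage one, the correctness of the estimated periods follows from a single uniform approximation of the periodogram.
In stage two, the regret is bounded by counting pulls.
Our proof covers every $K$ that the original proof covers, including $K\le T^{1-\gamma}$ for any fixed $\gamma>0$.
We also show that some restriction on $K$ is necessary with the original parameters.
If stage one is lengthened by a logarithmic factor, the same proof gives the original bound for all $T$ and $K$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A seller who experiments with prices, or an advertiser who experiments with placements, often faces rewards that repeat in cycles.
She has to learn how long each cycle is as well as what happens within it.
\citet{cww}, hereafter CWW, model this as a multi-armed bandit (MAB) problem in which arm $k$ has an unknown period $T_k$.
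Their policy reads the periods off a periodogram and then runs an elimination procedure on the $d=\sum_kT_k$ pairs of an arm and a phase.
Their main theorem bounds its regret by $\tilde O(\sqrt{Td})$.

This is the rate one expects for $d$ unknown parameters, but its proof takes fourteen lemmas.
In stage one, noise and spectral leakage are each bounded twice, on different sets of frequencies, with the help of a Bernstein inequality for polynomials and a case analysis of side lobes.
In stage two, the policy is coupled to an oracle policy whose samples are shown to be conditionally independent.
In this paper we prove the regret bound without these devices.

\subsection{Novelty and Contribution}
The model and the two algorithms are due to CWW. Our contribution is the analysis and a sharper statement.

\medskip\noindent\textbf{Analysis.} The proof has four short lemmas and uses no outside result beyond the Chernoff bound.
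\begin{itemize}
\item In stage one, we combine noise and leakage into one scale $\rho$. At every frequency, the periodogram is within $2\rho/3$ of the contribution of the nearest harmonic. The threshold of the algorithm is close to $\rho$, and every nonzero amplitude is at least $2\rho$. Correctness follows by comparing these three numbers.
\item In stage two, we sort the samples by their true phase, whatever the estimated periods are. The class of a sample is determined before its noise is drawn, so concentration applies directly to the actual policy. The regret is then bounded by counting the samples in each class.
\end{itemize}
The first step relies on the observation that the theorem is trivial when $T/K$ is bounded. We may therefore replace the sums in the threshold by their asymptotic values. The price is a very large absolute constant, which we do not compute, and we give no substitute for the numerical guarantees that CWW tabulate for small samples.

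\medskip\noindent\textbf{Regret bound.}
\begin{itemize}
\item We improve the bound by the factor $\sqrt{\log(T)\log(T/d)}$.
\item CWW state their theorem with a constant independent of $K$, but their proof requires that $K$ not be too close to $T$. We show by an example that the unrestricted statement is false for their parameters. We prove it for the same algorithms with a slightly longer stage one.
\end{itemize}

\subsection{Literature Review}
The closest work is CWW, and we know of no other proof of their theorem. All comparisons below refer to their arXiv version of August 2021.
Periodicity appears in several other bandit models.
\citet{oh} compete with periodic sequences of actions in an adversarial setting, and \citet{cai} use Gaussian processes with a known common period.
\citet{ohnishi} estimate periods from bandit feedback through exponential sums, and \citet{jayraj} study arms driven by shared oscillators.

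Stage one belongs to the literature on frequency estimation.
\citet{cln} analyze thresholding with neighborhood removal for cyclic arrival rates.
The split of the periodogram into signal, leakage and noise, and the use of its highest peak to estimate the largest amplitude, appear there and in CWW.
We retain both ideas.
Bounding a random trigonometric polynomial by discretization is a classical method in the line of \citet{sz}; see \citet{kp} for such bounds in frequency recovery.

The layered elimination in stage two originates with \citet{auer}.
\citet{lwz} use the geometric growth of the layers to save a logarithmic factor for linear bandits, and our count is an elementary case of their idea.
The exponential supermartingale and the split between small and large gaps are textbook tools \citep{ls}.

\smallskip\noindent\textbf{Paper Outline.}
Sections \ref{sec:model} and \ref{sec:policy} recall the model and the policy.
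Section \ref{sec:upper} establishes the regret bound.
Section \ref{sec:lower} gives the example with many arms, which is not needed for the upper bound, and Section \ref{sec:conclusion} concludes.
All remaining proofs are in Appendix \ref{sec:proofs}.

\section{Problem Formulation}\label{sec:model}
There are $K$ arms and $T$ epochs.
At epoch $t$, a policy $\pi$ uses its past observations to choose an arm $\pi_t$, and it observes $Y_{\pi_t,t}=\mu_{\pi_t,t}+\epsilon_t$.
The sequence $(\mu_{k,t})_t$ has minimum period $T_k$, and we write $d=\sum_{k=1}^KT_k$.
The policy is given only $T$, $K$ and the noise parameter $\sigma>0$.

\begin{assumption}\label{a:mean}
Every $\mu_{k,t}$ lies in $[0,1]$.
\end{assumption}
\begin{assumption}\label{a:noise}
The $\epsilon_t$ are independent, and $\E[e^{\lambda\epsilon_t}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}

Performance is measured by the expectation of the pseudo-regret
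\[
R_T^\pi=\sum_{t=1}^T\Big(\max_k\mu_{k,t}-\mu_{\pi_t,t}\Big)\le T.
\]
We use the Chernoff bound in the following form: if $\E[e^{\lambda X}]\le e^{\lambda^2V/2}$ for all $\lambda$, then $\PR(X>x)\le e^{-x^2/(2V)}$ for $x>0$.

\section{The Two-Stage Learning Policy}\label{sec:policy}
We restate the policy of CWW in compact notation. Ties are broken by any fixed rule.

\subsection{Stage One: Period Estimation}
Expand the mean reward as $\mu_{k,t}=\sum_{j=0}^{T_k-1}b_{k,j}e^{2\pi ijt/T_k}$.
The frequency $j/T_k$ is \emph{present} if $b_{k,j}\ne0$.
Let $B_k=\max_j|b_{k,j}|$, and let $b_k$ be the smallest nonzero $|b_{k,j}|$, with $b_k=\infty$ if there is none.

Algorithm \ref{alg:one} has parameters $n$, $g$ and $H$.
With $A_j=\sup_{\nu\in[j,j+1]}|\sin(\pi\nu)|/(\pi\nu)$, its threshold is built from
\[
U_1=\sum_{j=0}^{\lfloor\frac{n-2g-1}{4g}\rfloor}A_{(2j+1)g},\qquad
U_2=\sum_{j=1}^{\lfloor\frac{n-1}{4g}\rfloor}A_{2jg-1},\qquad
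\kappa=\frac{\pi U_1}{1-\pi U_2},\qquad
\bar\epsilon=\frac{2\sigma H}{1-\pi/24}\sqrt{\frac{\log n}{n}}.
\]
Its candidate frequencies are $\Fscr=\{j_1/j_2: j_1,j_2\in\mathbb N,\ 1\le j_1<j_2<n/(2g)\}$.

\begin{algorithm}[ht]
\caption{stage one, run for $k=1,\dots,K$}\label{alg:one}
\begin{algorithmic}[1]
\State Pull arm $k$ at $t=(k-1)n+1,\dots,kn$ and set $\tilde y_k(v)=\frac1n\sum_tY_{k,t}e^{-2\pi ivt}$
\State $M\gets\max_{v\in[0,1/2]}|\tilde y_k(v)|$ and $\tau\gets\bar\epsilon+\kappa(\bar\epsilon+M)$
\State $\Dscr\gets\{v\in[g/n,1/2]:|\tilde y_k(v)|>\tau\}$
\While{$\Dscr\ne\emptyset$}
\State Let $v^*$ maximize $|\tilde y_k|$ on $\Dscr$, and record the point $\hat v\in\Fscr$ nearest to $v^*$
\State $\Dscr\gets\Dscr\setminus(\hat v-g/n,\hat v+g/n)$
\EndWhile
\State Return the least positive integer $\hat T_k$ that is a multiple of $1/\hat v$ for every recorded $\hat v$
\end{algorithmic}
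\end{algorithm}

If a point is recorded twice, the loop makes no further progress, and we stop it. This does not happen on the event analyzed in Section \ref{sec:one}.
The parameters of CWW are
\begin{equation}\label{eq:par}
n=\lfloor\sqrt{T/K}\rfloor,\qquad g=\lceil\sqrt n\,\rceil,\qquad H=\sqrt{1+\log n}.
\end{equation}
Their two remaining assumptions always refer to these values.

\begin{assumption}\label{a:period}
$T>4K$, and $T_k<n/(2g)$ for every $k$.
\end{assumption}
\begin{assumption}\label{a:signal}
For every $k$,
\[
b_k\ge(2\kappa+2)\bar\epsilon+\max\Big\{\tfrac{8\pi}{3}U_2,\ \kappa\max\{\pi U_1,\pi U_2+1\}+\pi U_2\Big\}B_k.
\]
\end{assumption}

\subsection{Stage Two: Nested Confidence Bounds}
Let $\Psi^{(0)}=\{1,\dots,nK\}$. For $s\ge1$, the set $\Psi^{(s)}$ starts empty and collects the epochs spent exploring in round $s$.
At epoch $t$, let $N^{(s)}_{k,t}$ count the earlier epochs $t'\in\Psi^{(s)}$ with $\pi_{t'}=k$ and $t'\equiv t\pmod{\hat T_k}$.
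The estimate $m^{(s)}_{k,t}$ is the average of the $N^{(0)}_{k,t}+N^{(s)}_{k,t}$ corresponding rewards. Its width is
\[
w^{(s)}_{k,t}=\frac{\hat r(N^{(0)}_{k,t})+\hat r(N^{(s)}_{k,t})}{N^{(0)}_{k,t}+N^{(s)}_{k,t}},\qquad
\hat r(x)=2\sigma\sqrt{x\log(\hat dTx)},\qquad \hat d=\sum_k\hat T_k.
\]
Here $\hat r(0)=0$, and the width is infinite if there are no samples.
This is the width of CWW with the confidence parameter $\delta=8/T$ chosen in their proof.

\begin{algorithm}[ht]
\caption{stage two, run for $t=nK+1,\dots,T$}\label{alg:two}
\begin{algorithmic}[1]
\State $s\gets1$ and $\Ascr_1\gets\{1,\dots,K\}$
\Repeat
\If{$w^{(s)}_{k,t}>2^{-s}\sigma$ for some $k\in\Ascr_s$}
\State Pull such an arm and add $t$ to $\Psi^{(s)}$ \Comment{explore}
\ElsIf{$w^{(s)}_{k,t}\le\sigma/\sqrt T$ for all $k\in\Ascr_s$}
\State Pull an arm in $\Ascr_s$ with the largest $m^{(s)}_{k,t}$ \Comment{exploit}
\Else
\State $\Ascr_{s+1}\gets\{k\in\Ascr_s:m^{(s)}_{k,t}\ge\max_{k'\in\Ascr_s}m^{(s)}_{k',t}-2^{1-s}\sigma\}$ and $s\gets s+1$ \Comment{eliminate}
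\EndIf
\Until{an arm is pulled}
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:two} pulls an arm by round $S=\lfloor\log_2T\rfloor$, because $2^{-S}\le1/\sqrt T$.
From now on, $\pi$ denotes the two-stage policy with parameters \eqref{eq:par}.
We write $\pi^+$ for the same policy with parameters
\begin{equation}\label{eq:parplus}
n_+=\ell n,\qquad g_+=\lceil\sqrt{n_+}\,\rceil,\qquad H_+=H\sqrt{\frac{\ell\log n}{\log n_+}},\qquad\text{where }\ell=\lceil\log T\rceil.
\end{equation}
The choice of $H_+$ leaves $\bar\epsilon$ unchanged. If $n_+K\ge T$, the horizon ends during stage one.

\section{Upper Bound for the Regret}\label{sec:upper}
\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\sigma$, such that the following bounds hold under Assumptions \ref{a:mean}--\ref{a:signal}.
\begin{enumerate}
\item[(a)] $\E[R^\pi_T]\le C\sqrt{Td\log T}+TKn^{-1-\log n}$. In particular, if $K\le n^{\log n}$, then
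\[
\E[R^\pi_T]\le(C+2)\sqrt{Td\log T}.
\]
\item[(b)] $\E[R^{\pi^+}_T]\le C\sqrt{Td}\,\log T$, with no restriction on $K$.
\end{enumerate}
\end{theorem}

Theorem 1 of CWW states the bound $\textit{Constant}\cdot\sqrt{Td\log^2(T)\log(T/d)}$ for $\pi$.
Their proof arrives at this quantity plus a remainder of at least $48TKn^{-\log n}$, which it discards as $T\to\infty$.
Since $T/d\ge2n^{3/2}>e$, part (a) is at least as strong in both terms.
When $K>n^{\log n}$, their remainder exceeds $T$, so the condition in (a) includes the whole range in which their proof is informative.
The condition holds for all large $T$ if $K\le T^{1-\gamma}$ with $\gamma>0$ fixed.
Section \ref{sec:lower} shows that the stated bound can fail for $\pi$ outside this range.
Part (b) recovers it for every $T$ and $K$.

\subsection{Recover the Periods in Stage One}\label{sec:one}
In this subsection, the parameters are any $n\ge n_0$, $g=\lceil\sqrt n\,\rceil$ and any $H\ge6$, where $n_0$ is a sufficiently large absolute constant.
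We suppose that Assumption \ref{a:noise} holds and that $T_k<n/(2g)$.
Define
\[
u=\frac{\log n}{4\sqrt n}\qquad\text{and}\qquad\rho_k=\bar\epsilon+uB_k.
\]
The number $u$ replaces all the leakage constants in the algorithm.
Indeed, $1/(j+\frac12)\le\pi A_j\le1/j$, and each of $U_1$ and $U_2$ has $(1+o(1))\sqrt n/4$ terms.
Comparison with the harmonic series shows that $\pi U_1$ and $\pi U_2$ are both asymptotic to $\log(\sqrt n)/(2g)$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:asym}
\pi U_1\sim\pi U_2\sim\kappa\sim u,\qquad u\to0,\qquad gu\to\infty.
\end{equation}

Let $\tilde\epsilon_k(v)=\frac1n\sum_t\epsilon_te^{-2\pi ivt}$, summed over the stage-one epochs of arm $k$.
Our first lemma is the only probabilistic step in stage one.

\begin{lemma}\label{lem:noise}
The event $\Nscr_k=\{\sup_v|\tilde\epsilon_k(v)|\le\frac23\bar\epsilon\}$ has probability at least $1-n^{-H^2}$.
\end{lemma}

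The next lemma says that, up to an error below $\rho_k$, the periodogram sees only the nearest harmonic.
Let $D(\theta)=|\frac1n\sum_{t=1}^ne^{2\pi i\theta t}|$. Then $D\le D(0)=1$, and summing the geometric series gives
\begin{equation}\label{eq:kernel}
D(\theta)\le\frac1{n\sin(\pi|\theta|)}\le\frac1{2n|\theta|}\qquad\text{for }0<|\theta|\le\tfrac12.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $v\in[0,\frac12]$, and let $j/T_k\in[0,\frac12]$ be a multiple of $1/T_k$ nearest to $v$. On $\Nscr_k$,
\[
\Big|\,|\tilde y_k(v)|-|b_{k,j}|\,D(v-j/T_k)\Big|\le\tfrac23\rho_k.
\]
\end{lemma}

This inequality determines the threshold, rules out false peaks, and detects and locates the true ones. It yields the following guarantee.

\begin{theorem}\label{thm:period}
If $b_k\ge2\rho_k$, then $\hat T_k=T_k$ on $\Nscr_k$.
\end{theorem}

\subsection{Count the Pulls in Stage Two}\label{sec:two}
Here we need only Assumptions \ref{a:mean} and \ref{a:noise}, together with $T\ge4$, $nK\le T$ and $T_k\le n$ for all $k$.
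For $0\le s\le S$, an arm $k$ and a residue $p$ modulo $T_k$, define the \emph{cell}
\[
\{t\in\Psi^{(s)}:\pi_t=k,\ t\equiv p\ (\mathrm{mod}\ T_k)\}.
\]
There are $(S+1)d$ cells. They are defined through the true periods, whether or not stage one succeeds.
Let $r(x)=2\sigma\sqrt{x\log(dTx)}$.
Let $\Escr$ be the event that, for every cell and every $x\ge1$ up to its size, the sum of $\epsilon_t$ over its first $x$ epochs has absolute value at most $r(x)$.

\begin{lemma}\label{lem:cells}
$\PR(\Escr^c)\le4/T$.
\end{lemma}

Let $\Lambda=\{\hat T_k=T_k\text{ for all }k\}$.
We never condition on $\Lambda$, so the reuse of stage-one data needs no special treatment. The rest of the argument is deterministic.

\begin{lemma}\label{lem:count}
On $\Lambda\cap\Escr$, the pseudo-regret is at most $nK+(40+162\sigma)\sqrt{Td\log T}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:par} and \eqref{eq:asym}, we may enlarge the integer $n_0$ so that $n\ge n_0$ implies $H\ge6$, $\kappa\ge0$ and $\frac{8\pi}3U_2\ge2u$.
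If $n<n_0$, then $\sqrt{T/K}\le n_0$, and every policy has regret at most $T\le n_0\sqrt{Td}$.
So let $n\ge n_0$.

Assumption \ref{a:signal} now gives $b_k\ge2\rho_k$ for every $k$.
By Lemma \ref{lem:noise} and Theorem \ref{thm:period}, $\PR(\Lambda^c)\le Kn^{-H^2}$.
The pseudo-regret never exceeds $T$, so Lemmas \ref{lem:cells} and \ref{lem:count} give
\begin{equation}\label{eq:master}
\E[R_T^\pi]\le nK+(40+162\sigma)\sqrt{Td\log T}+4+TKn^{-H^2}.
\end{equation}
Part (a) follows from $nK\le\sqrt{Td}$, $H^2=1+\log n$ and $T/n\le2\sqrt{Td}$.

For part (b), note that $n_+K\le\ell\sqrt{Td}$, which settles the case $n_+K\ge T$.
Otherwise $\log n_+\le\ell$, so $H_+\ge H\ge6$.
Since $g_+\le\ell g$, we have $T_k<n_+/(2g_+)$.
Passing from \eqref{eq:par} to \eqref{eq:parplus} preserves $\bar\epsilon$ and decreases $u$, so $b_k\ge2\rho_k$ still holds.
Thus \eqref{eq:master} applies to $\pi^+$ with $n_+$ and $H_+$, and its last term is $TKn^{-\ell H^2}\le T^2e^{-2\ell}\le1$.
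\end{proof}

\section{Lower Bound for the Regret with Many Arms}\label{sec:lower}
The parameters \eqref{eq:par} depend only on $T/K$.
If $K$ is very large compared with this ratio, a periodic arm is likely to be mistaken for a constant one.
A single such arm can eliminate the best arm once in every cycle.

\begin{theorem}\label{thm:lower}
There is a sequence of instances with standard Gaussian noise, $\sigma=1$ and $n\to\infty$ that satisfy Assumptions \ref{a:mean}--\ref{a:signal} and for which
\[
\E[R_T^\pi]\ge\frac{Tn^{-1/6}}{4096},\qquad\text{whereas}\qquad
\sqrt{Td\log^2(T)\log(T/d)}=O\big(Tn^{-1/3}\sqrt{\log n}\big).
\]
\end{theorem}

Hence the bound of CWW requires either a restriction on $K$, as in Theorem \ref{thm:main}(a), or a change to the policy, as in Theorem \ref{thm:main}(b).
The example has $K=T^{1-o(1)}$ and does not affect their conclusions for a fixed number of arms.

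\section{Conclusion}\label{sec:conclusion}
The regret bound for the two-stage policy follows from one approximation of the periodogram and a count of exploratory pulls. Two questions remain.
\begin{itemize}
\item Theorem \ref{thm:main}(a) gives the rate $\sqrt{Td\log T}$ when $\log K\le\log^2n$, while our example has $\log K$ of order $n^{2/3}$. We have not determined where between these values the original parameters begin to fail.
\item Our constant is large because the limits in stage one are approached at a logarithmic rate. An equally short proof with a moderate $n_0$ would be useful.
\end{itemize}

\appendix
\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:one}}
We fix an arm, write $P=T_k$, and drop the subscript $k$. Note that $P<n/(2g)\le\sqrt n/2$.
All asymptotic terms depend on $n$ alone.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
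A shift in time does not change $|\tilde\epsilon|$, so we number the epochs $1,\dots,n$.
Put $x=\sigma H\sqrt{\log n}$, so that $\frac23\bar\epsilon\ge1.53\,x/\sqrt n$. We have
\[
\sup_v|\tilde\epsilon(v)|=\sup_{v,\phi\in[0,1)}Z(v,\phi),\qquad\text{where}\quad Z(v,\phi)=\frac1n\sum_{t=1}^n\epsilon_t\cos\big(2\pi(vt+\phi)\big).
\]
The Chernoff bound gives $\PR(Z(v,\phi)>1.5\,x/\sqrt n)\le n^{-9H^2/8}$ and $\PR(|\epsilon_t|>2x)\le2n^{-2H^2}$.
Apply the first bound at the $n^4$ points whose coordinates are multiples of $n^{-2}$, and the second at every $t$.
As $H\ge6$, the total failure probability is at most $n^{4-9H^2/8}+2n^{1-2H^2}\le n^{-H^2}$.
Outside these failures, rounding $(v,\phi)$ down to the grid changes $Z$ by at most $2x\cdot2\pi(n+1)/n^2$, which is below $0.03\,x/\sqrt n$ for $n\ge n_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:approx}}]
The harmonic $j'/P$ contributes to $\tilde y(v)$ a term of modulus $|b_{j'}|D(v-j'/P)$, and the noise contributes at most $\frac23\bar\epsilon$.
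It therefore suffices to show that $\sum_{j'\ne j}D(v-j'/P)\le\frac23u$.

Since $D$ has period one, we may move each $j'/P$ by an integer to within $\frac12$ of $v$.
The resulting points are distinct and have the form $(j\pm h)/P$ with $1\le h\le P$.
Such a point is at distance at least $(h-\frac12)/P$ from $v$.
For $0<y\le\pi/2$ we have $1/\sin y=\cot y+\tan(y/2)\le1/y+1$. Thus \eqref{eq:kernel} gives
\[
\sum_{j'\ne j}D(v-j'/P)\le\frac2n\sum_{h=1}^P\Big(\frac{P}{\pi(h-\frac12)}+1\Big)
\le\frac{\log\sqrt n+O(1)}{\pi\sqrt n}=\Big(\frac2\pi+o(1)\Big)u.
\]
Since $2/\pi<2/3$, the claim holds for $n\ge n_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:period}}]
The means are real, so $|b_j|=|b_{P-j}|$ for $0<j<P$, and we need only consider frequencies in $[0,\frac12]$.
Lemma \ref{lem:approx} and $D\le D(0)=1$ give $|M-B|\le\frac23\rho$. Hence
\[
|\tau-\rho|=\big|(\kappa-u)B+\kappa(\bar\epsilon+M-B)\big|\le\big(|\kappa/u-1|+2|\kappa|\big)\rho.
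\]
Also $B/(2g)\le\rho/(2gu)$. By \eqref{eq:asym}, for $n\ge n_0$,
\[
0.9\rho\le\tau\le1.1\rho\qquad\text{and}\qquad B/(2g)\le0.1\rho.
\]
For $f=j/P$, let $I_f=(f-g/n,f+g/n)$.
As $g/n<1/(2P)$, these intervals are disjoint, and $f$ is the multiple of $1/P$ nearest to each point of $I_f$.
If $f$ is present, then $\frac23\rho\le\frac13|b_j|$.
Lemma \ref{lem:approx} and \eqref{eq:kernel} now give three facts for $v,f\in[0,\frac12]$, which take the place of Lemmas 4, 5 and 7 of CWW.
\begin{enumerate}
\item[(i)] If $v$ lies in no $I_f$ with $f$ present, then $|\tilde y(v)|\le B/(2g)+\frac23\rho<\tau$.
\item[(ii)] If $f=j/P$ is present, then $|\tilde y(f)|\ge\frac23|b_j|\ge\frac43\rho>\tau$.
\item[(iii)] If $f=j/P$ is present, $v\in I_f$ and $|v-f|\ge2/n$, then $|\tilde y(v)|\le(\frac14+\frac13)|b_j|<|\tilde y(f)|$.
\end{enumerate}

Suppose that the loop has so far recorded only present frequencies and that $\Dscr\neq\emptyset$.
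By (i), $v^*\in I_f$ for some present $f>0$ that has not been recorded.
By (ii), $f\in\Dscr$, so (iii) forces $|v^*-f|<2/n$.
Now $f\in\Fscr$, and distinct members of $\Fscr$ differ by more than $4/n$, because their denominators are below $\sqrt n/2$.
Hence $\hat v=f$.
By (ii) again, the loop continues as long as a present frequency in $(0,\frac12]$ is unrecorded.
It therefore records exactly these frequencies.

Finally, by uniqueness of the Fourier expansion, a positive integer $q$ is a period of the means if and only if $qf$ is an integer for every present $f$. The least such $q$ is $P$, and it is what the algorithm returns.
\end{proof}

\subsection{Proofs in Section \ref{sec:two}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cells}}]
Fix a cell and $x\ge1$. Let $J_t\in\{0,1\}$ indicate that $t$ is among the first $x$ epochs of the cell.
This is a function of $\epsilon_1,\dots,\epsilon_{t-1}$, so successive conditioning gives
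\[
\E\exp\Big(\lambda\sum_tJ_t\epsilon_t-\frac{\lambda^2\sigma^2}2\sum_tJ_t\Big)\le1\qquad\text{for all real }\lambda.
\]
Since $\sum_tJ_t\le x$, the Chernoff bound applies with $V=\sigma^2x$ and yields $\PR(|\sum_tJ_t\epsilon_t|>r(x))\le2(dTx)^{-2}$.
Summing over $x$ and over the $(S+1)d\le Td$ cells proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:count}}]
On $\Lambda$ we have $\hat r=r$, and each estimate averages the initial segments of two cells with the same mean.
On $\Lambda\cap\Escr$, therefore, $|m^{(s)}_{k,t}-\mu_{k,t}|\le w^{(s)}_{k,t}$ throughout stage two.

We first bound the cost of a pull, by the usual argument (\citealp{auer}; CWW, Lemma 10).
At an elimination in round $s$, every active estimate is accurate to $2^{-s}\sigma$.
So an optimal arm survives, and every survivor is within $4\cdot2^{-s}\sigma$ of optimal.
An exploration thus costs at most $8\cdot2^{-s}\sigma$ in round $s\ge2$ and at most $1$ in round $1$.
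In both cases it costs at most $(2+8\sigma)2^{-s}$.
An exploitation costs at most $2\sigma/\sqrt T$.

Next we count the explorations.
Put $N=N^{(0)}_{k,t}+N^{(s)}_{k,t}$. As $d,N\le T$,
\[
w^{(s)}_{k,t}\le\frac{2r(N)}N\le\sigma\sqrt{\frac{48\log T}N}.
\]
So arm $k$ can be explored in round $s$ only if $N<48\cdot4^s\log T$.
Stage one visits every phase, so $N\ge N^{(s)}_{k,t}+1$, which is the size of the cell after this pull.
Summing over the $d$ cells of round $s$ gives $|\Psi^{(s)}|\le48\cdot4^sd\log T$.

Let $\theta=10\sqrt{d\log(T)/T}$. We use $\sum_s|\Psi^{(s)}|\le T$ for the rounds with $2^{-s}\le\theta$ and the count above for the others:
\[
\sum_{s\ge1}2^{-s}|\Psi^{(s)}|\le\theta T+48d\log T\sum_{s\ge1:\,2^s<1/\theta}2^s\le\theta T+\frac{96d\log T}\theta\le20\sqrt{Td\log T}.
\]
Multiply by $2+8\sigma$, then add $nK$ for stage one and $2\sigma\sqrt T$ for the exploitations.
\end{proof}

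\subsection{Proofs in Section \ref{sec:lower}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
For a large integer $q$, set
\[
a=2^{-q},\quad n=a^{-6},\quad z=na^2=n^{2/3},\quad P=512,\quad K=1+\lceil4e^{36z/P}\rceil,\quad T=n^2K.
\]
This value of $n$ agrees with \eqref{eq:par} and is a multiple of $P$.
Arm $K$ has constant mean $\frac12-5a$.
Every other arm has mean $\frac12-6a$ when $P$ divides $t$, and $\frac12$ otherwise.
All nonzero Fourier coefficients have modulus at least $6n^{-1/6}/P$.
By \eqref{eq:asym}, the right side of Assumption \ref{a:signal} is $O(\log(n)/\sqrt n)$.
So Assumptions \ref{a:mean}--\ref{a:signal} hold for large $q$.
The second claim of the theorem follows from $\sqrt{Td}\le\sqrt P\,T/n$, $\log T=O(z)$ and $T/d\le n^2$.

For $k<K$, let $G_k$ be the event that $\hat T_k=1$ and the stage-one average of arm $k$ is at least $\frac12-a$.
Let $G_K$ be the event that $\hat T_K=1$ and the stage-one average of arm $K$ is at most $\frac12-4a$.
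The average noise of arm $k$ is $\tilde\epsilon_k(0)$, and $\bar\epsilon\le a$, so Lemma \ref{lem:noise} and Theorem \ref{thm:period} give $\PR(G_K)\ge\frac12$.
For $k<K$ they likewise give $\mathsf Q(G_k)\ge\frac12$, where $\mathsf Q$ is the law of $n$ rewards with constant mean $\frac12$.

We now make a standard change of measure.
The Gaussian law $\mathsf Q$ and the true law of these $n$ rewards have mean vectors at squared distance $36z/P$.
Their likelihood ratio therefore has second moment $e^{36z/P}$, and the Cauchy--Schwarz inequality gives
\[
\PR(G_k)\ge\mathsf Q(G_k)^2e^{-36z/P}\ge\frac1{K-1}.
\]
The events $G_1,\dots,G_K$ are independent.
So with probability at least $(1-e^{-1})/2>\frac14$, both $G_K$ and some $G_{k_0}$ with $k_0<K$ occur.
We claim that arm $K$ is then never pulled in stage two.

Every $\hat T_k$ is a least common multiple of integers below $\sqrt n$, so $\hat d\le Kn^{\sqrt n}$ and
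\[
\log(\hat dTn)\le2\log K+(\sqrt n+3)\log n=(72/P+o(1))z\le z/4.
\]
The width of arms $k_0$ and $K$ from stage-one data alone is thus $\hat r(n)/n\in(1/\sqrt T,\,2^{-q}]$.
An arm of this width cannot be explored in a round $s\le q$, and no exploitation takes place while it is active.
By induction on $t$, neither arm is ever pulled in these rounds, and their estimates there remain their stage-one averages.
The estimate of arm $K$ is lower than that of arm $k_0$ by at least $3a>2^{1-q}$.
If $k_0$ is eliminated before round $q$, then arm $K$ is eliminated no later.
Otherwise arm $K$ cannot survive the elimination in round $q$.
This proves the claim.

On this event, each multiple of $P$ in stage two costs $a$, and there are $(T-nK)/P\ge T/(2P)$ such epochs.
Hence $\E[R_T^\pi]\ge aT/(8P)=Tn^{-1/6}/4096$.
\end{proof}

\end{document}
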